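# On the Price of Feasibility for Payoff-based Learning of Nash Equilibria in Smooth Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast $N$ players can learn the Nash equilibrium of a strongly monotone game when each observes only a bounded, possibly noisy, value of her own cost. No player may ever leave her action set, which is an arbitrary convex body in $\mathbb R^d$. For a pseudo-gradient of smoothness order $\beta-1>1$ and known problem constants, we give an uncoupled algorithm whose final state has mean squared error $O\big((N^2d^2/T)^{(\beta-1)/\beta}\big)$, with a constant independent of the action sets. The bound holds once $T$ exceeds a threshold that depends on the position of the equilibrium in these sets. Under noisy feedback it is optimal for action sets of every shape, subject to a bound on their diameter. The threshold cannot be removed: in the worst case over games, $d$ must be replaced by an index of the sharpest corner of the action set. We determine this index up to a factor $O(\sqrt d)$ in general, and up to a constant for boxes, smooth bodies and rounded circular cones.

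## 1 Introduction

In payoff-based learning, a player can evaluate her cost only by playing, so every evaluation has to take place inside her action set. Existing algorithms meet this requirement by shrinking the set, by projecting the samples, or by using a barrier. This paper asks how much the requirement costs.

For strongly monotone games with one-point feedback, Bravo, Leslie and Mertikopoulos [5] obtained mean squared error $O(T^{-1/3})$. Tatarenko and Kamgarpour [20] obtained $O(T^{-1/2+\varepsilon})$, and the exponent $1/2$ also appears in [2, 9]. The analysis in [20] assumes additional differentiability of the pseudo-gradient. That work leaves open what the optimal rate is under such an assumption, and how the rate depends on $d$ and $N$.

Optimization suggests an answer. With noisy evaluations of a strongly convex function of smoothness order $\beta$, the optimal exponent is $(\beta-1)/\beta$ [19]; see also [3]. The sharp rate in dimension $n$ is $(n^2/T)^{(\beta-1)/\beta}$. The upper bound is in [1], and matching lower bounds were proved recently in [16, 21]. These algorithms sample around the current point in all directions, on a scale much larger than the target accuracy. A player near the boundary of her action set cannot do so. She could sample from an inscribed ball instead, but this multiplies $d$ by the ratio of the diameter to the inradius. The ratio is of order $d$ for a simplex and is unbounded in general.

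Our algorithm combines three ideas. First, the projection step is replaced by the mean of a Gaussian conditioned on the action set. This is exponential weighting of quadratic surrogates, in the spirit of [6, 12]. Second, each player explores with a density that nearly solves an isoperimetric problem in her action set, in the metric given by the covariance of this conditioned Gaussian. Third, the bias is reduced by extrapolation, as in [10, 21], but along feasible segments only. As in [20], the analysis compares the iterates with the equilibrium of a regularized game.

The geometric input is a reverse isoperimetric inequality, Proposition 1, for which we claim no priority. The affine reverse Faber–Krahn inequality was proved in [7], and versions for isotropic bodies and log-concave vectors are in [22, Section 5]. We include a short proof of the form we need, built on the methods of [4, 11, 15].

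Our contributions, for $\beta>2$, are the following. The lower bounds use noisy feedback and a bound on the diameters of the action sets.

- **For a given game, feasibility eventually costs only a constant factor.** On arbitrary convex bodies, the algorithm attains the unconstrained rate $(N^2d^2/T)^{(\beta-1)/\beta}$ once $T$ exceeds an explicit threshold. There is no logarithmic or geometric factor (Theorem 1).
- **This rate is optimal for action sets of every shape.** For each procedure, even a centralized one, there is a single game on which it does no better for infinitely many $T$ (Theorem 2).
- **In the worst case over games, the cost of feasibility can be arbitrarily large.** The minimax rate is obtained by replacing $Nd$ with a sum of corner indices of the action sets. Our upper and lower indices differ by a factor $O(\sqrt d)$ at most (Theorem 3).

The last effect is caused by the additional smoothness. For $\beta=2$, the bound of Theorem 1 holds with no threshold.

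Section 2 states the assumptions and defines the geometric quantities. Section 3 describes the algorithm. Section 4 contains the main theorems and their proofs, and Section 5 concludes. Supporting results are proved in the Appendix.

## 2 Problem Formulation

Consider a game with action sets $A_i\subset\mathbb R^d$ and costs $J_i$, $i\in[N]$. Let $\mathbf A=A_1\times\dots\times A_N$ and $n=Nd$. The pseudo-gradient is $M(a)=(\nabla_{a^i}J_i(a))_{i\in[N]}$. We write $\mathbb B(x,\delta)$ for a closed Euclidean ball and $\|v\|_\Sigma^2=v^\top\Sigma v$. Constants $C,C_1$ are universal, while $C_\beta,c_\beta>0$ depend only on $\beta$. Except for $C_1$, they may change from line to line.

**Assumption 1.** Each $A_i$ is a convex body, that is, a compact convex set with nonempty interior. Each $J_i$ is continuously differentiable in a neighborhood of $\mathbf A$.

**Assumption 2.** There is $\nu>0$ with $\langle M(x)-M(y),x-y\rangle\ge\nu\|x-y\|^2$ on $\mathbf A$.

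**Assumption 3.** Let $\beta\ge2$ and $m=\lceil\beta\rceil-1$. The map $M$ is $m-1$ times continuously differentiable, and its Taylor polynomial $M_x$ of degree $m-1$ at $x$ satisfies, for some $H>0$,
$$\|M(y)-M_x(y)\|\le H\|y-x\|^{\beta-1},\qquad x,y\in\mathbf A .$$

Thus $\beta=2$ means that $M$ is Lipschitz continuous. Bounded second derivatives of $M$ give $\beta=3$.

**Assumption 4.** In each round a joint action $a\in\mathbf A$ is played, and player $i$ observes a number $Y_i\in[-B,B]$. Its conditional mean, given the past and all random draws of the players so far, is $J_i(a)$.

Exact payoffs are a special case. Under Assumptions 1 and 2 the game has a unique Nash equilibrium $a^*$, characterized by $\langle M(a^*),x-a^*\rangle\ge0$ on $\mathbf A$. Each $J_i$ is $\nu$-strongly convex in $a^i$ and bounded by $B$, so the midpoint inequality gives
$$\nu\,(\operatorname{diam}A_i)^2\le16B. \tag{1}$$

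All rates will be expressed through
$$\varepsilon_T(\gamma)=\frac{H^{2/\beta}}{\nu^2}\left(\frac{B^2\gamma^2}{T}\right)^{(\beta-1)/\beta}.$$
The unconstrained rate corresponds to $\gamma=Nd$.

**Definition 1.** For a convex body $K$ and a matrix $\Sigma\succ0$, the *Cheeger constant* is
$$h_\Sigma(K)=\inf_\rho\int\|\nabla\rho\|_\Sigma .$$
The infimum is over $C^1$ probability densities with compact support in the interior of $K$.

This quantity is translation invariant, decreasing in $K$ and increasing in $\Sigma$. Moreover, $h_\Sigma(sK)=h_\Sigma(K)/s$ and $h_I(\mathbb B(0,s))=d/s$.

**Definition 2.** Let $A\subset\mathbb R^d$ be a convex body. For $z\in A$, let $D_z$ be the intersection of the closed tangent cone of $A$ at $z$ with $\mathbb B(0,1)$. The *conic radius* at $z$ is
$$\delta_*(A,z)=\sup\big\{\delta\le\operatorname{diam}A:\ A\cap\mathbb B(z,\delta/2)\text{ contains a translate of }(\delta/4)D_z\big\}.$$
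The *upper and lower corner indices* of $A$ are
$$\kappa_+(A)=\sup_{z\in A}h_I(D_z),$$
$$\kappa_-(A)=\sup\big\{\operatorname{tr}W:\ W\succeq0,\ z\in A,\ \|W(x-z)\|\le\|x-z\|\text{ for all }x\in A\big\}.$$

For a polytope, $\delta_*(A,z)$ is at least the distance from $z$ to the facets that do not contain it.

**Lemma 1.** Let $A\subset\mathbb R^d$ be a convex body.

(a) We have $\delta_*(A,z)>0$, and the inclusion in its definition holds for all $\delta<\delta_*(A,z)$.

(b) We have $d\le\kappa_-(A)\le\kappa_+(A)\le C\sqrt d\,\kappa_-(A)<\infty$.

(c) There is $\delta_0(A)>0$ such that $h_I(A\cap\mathbb B(x,\delta))\le2\kappa_+(A)/\delta$ for all $x\in A$ and $\delta\le\delta_0(A)$.

(d) For boxes and bodies with $C^1$ boundary, $\kappa_+(A)\le Cd$. For the rounded cone $A=\operatorname{conv}(\{0\}\cup\mathbb B(e_1,s))$ with $s\le1/2$,
$$(d-1)/s\le\kappa_-(A)\le\kappa_+(A)\le2d/s .$$

The proof is given in Appendix B.

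## 3 Proposed Learning Algorithm

The algorithm runs for $T$ iterations of $m$ rounds each. It has tuning parameters $\gamma_1,\dots,\gamma_N>0$. Put $\gamma=\sum_i\gamma_i$ and $B_1=m2^{m+2}B$, and define
$$\Delta=\Big(\frac{B_1\gamma}{H\sqrt T}\Big)^{1/\beta},\qquad \delta_i=\Delta\sqrt{\frac{\gamma_i}{\gamma}},\qquad r=\frac{H\Delta^{\beta-1}}{\nu},$$
$$\lambda=\frac{\nu Tr^2}{n}=\frac{B_1^2\gamma^2}{n\nu\Delta^2},\qquad \sigma_t^2=\frac{2\lambda}{\nu t}. \tag{2}$$
Here $\delta_i$ is the exploration radius of player $i$, and $r^2=C_\beta\,\varepsilon_T(\gamma)$ is the target error. Let $c_j=(-1)^{j-1}\binom mj$.

---

**Algorithm 1** (player $i$). Choose $y^i(1)\in A_i$. For $t=1,\dots,T$:

1. Let $p^i_t$ be the law $\mathcal N(y^i(t),\sigma_t^2I)$ conditioned on $A_i$. Let the *state* $\mu^i(t)$ be its mean and $\Sigma_i(t)$ its covariance.
2. Let $h_i(t)=h_{\Sigma_i(t)}\big(A_i\cap\mathbb B(\mu^i(t),\delta_i)\big)$. Choose a density $\rho^i$, admissible in Definition 1 for this set, with $\int\|\nabla\rho^i\|_{\Sigma_i(t)}\le2h_i(t)$.
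3. Independently of the other players, draw $\xi^i$ from the density
$$\pi^i=\frac12\rho^i+\frac12\,\frac{\|\nabla\rho^i\|_{\Sigma_i(t)}}{\int\|\nabla\rho^i\|_{\Sigma_i(t)}} .$$
4. For $j=1,\dots,m$, play $\mu^i(t)+\frac jm(\xi^i-\mu^i(t))$ and observe $Y_{i,j}$.
5. Set
$$g^i(t)=-\Big(\sum_{j=1}^m\frac{mc_j}{j}Y_{i,j}\Big)\frac{\nabla\rho^i(\xi^i)}{\pi^i(\xi^i)},$$
$$y^i(t+1)=\frac{t}{t+2}\,y^i(t)+\frac2{t+2}\Big(\mu^i(t)-\frac{g^i(t)}\nu\Big).$$

Output $\mu^i(T+1)$, computed as in step 1.

---

Every action is a convex combination of two points of $A_i$ and is therefore feasible. The players exchange no information during play.

To make step 2 measurable, enumerate the finite mixtures of translates and dilates of one smooth bump, with rational parameters. These suffice to approach the infimum in Definition 1, and the player takes the first one that qualifies.

Let $\mathrm E_t$ denote expectation conditional on the history before iteration $t$.

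**Lemma 2.** Under Assumptions 1, 3 and 4,
$$\|\mathrm E_t\,g(t)-M(\mu(t))\|^2\le2\cdot4^m\nu^2r^2,\qquad \|g^i(t)\|_{\Sigma_i(t)}\le B_1h_i(t).$$

The proof is given in Appendix C. By this lemma, the shape of the action sets enters the estimates only through the numbers $h_i(t)$.

## 4 Convergence Analysis

### 4.1 The Rate for a Given Game

We first bound the Cheeger constants that occur in the algorithm.

**Proposition 1.** If a convex body $K\subset\mathbb R^d$ supports a log-concave law with covariance $\Sigma\succ0$, then $h_\Sigma(K)\le C\sqrt d$.

See Appendix D. The next statement shows that, near a given point, a large exploration radius is as useful as it would be without constraints.

**Proposition 2.** There is a universal $C_1\ge1$ with the following property. Let a log-concave law on a convex body $A\subset\mathbb R^d$ have mean $\mu$ and covariance $\Sigma\succ0$. Then, for all $z\in A$ and $\delta>0$,
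$$h_\Sigma(A\cap\mathbb B(\mu,\delta))^2\le\frac{C_1^2d}{\delta^2}\Big(\|\mu-z\|^2+\operatorname{tr}\Sigma+\delta^2\,\mathbf 1\{\delta\ge\delta_*(A,z)\}\Big).$$

See Appendix E. We will take $z=a^{*i}$. The resulting variance bound grows with the squared distance to the equilibrium, and strong monotonicity absorbs this growth.

**Proposition 3.** Let Assumptions 1–4 hold, let $\lambda\ge B$, and let $\omega\ge0$ be a constant. Suppose that, almost surely, for all $i$ and $t\le T$,
$$\|g^i(t)\|_{\Sigma_i(t)}\le\frac\lambda2,\qquad \sum_{i}\|g^i(t)\|^2_{\Sigma_i(t)}\le\frac{\nu\lambda}{100}\big(\|\mu(t)-a^*\|^2+n\sigma_t^2+\omega\big). \tag{3}$$
Then $\mathrm E\|\mu(T+1)-a^*\|^2\le C_\beta(r^2+\omega)$.

See Appendix F. We can now state the first main result.

**Theorem 1.** Let Assumptions 1–4 hold. Run Algorithm 1 with $\gamma_i=10C_1d$, so that all exploration radii equal $\delta=\Delta/\sqrt N$. Let $N_\delta$ be the number of players with $\delta\ge\delta_*(A_i,a^{*i})$. Then, for every $T\ge1$,
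$$\mathrm E\|\mu(T+1)-a^*\|^2\le C_\beta\big(\varepsilon_T(Nd)+N_\delta\,\delta^2\big). \tag{4}$$
In particular,
$$\mathrm E\|\mu(T+1)-a^*\|^2\le C_\beta\,\frac{H^{2/\beta}}{\nu^2}\Big(\frac{B^2N^2d^2}{T}\Big)^{(\beta-1)/\beta} \tag{5}$$
as soon as $\delta<\min_i\delta_*(A_i,a^{*i})$, which is the case for all large $T$. If $\beta=2$, then (5) holds for every $T\ge1$.

*Proof.* If $\delta^2>16B/\nu$, then (1) gives $N_\delta=N$ and $\|\mu(T+1)-a^*\|^2\le N\delta^2$. Hence (4) holds in this case.

Now let $\delta^2\le16B/\nu$. By (2), $\nu\lambda=100C_1^2B_1^2d/\delta^2$. Since $B_1\ge8B$, we get $\lambda\ge400B$. Lemma 2 and Proposition 2 give
$$\|g^i(t)\|^2_{\Sigma_i(t)}\le\frac{\nu\lambda}{100}\Big(\|\mu^i(t)-a^{*i}\|^2+\operatorname{tr}\Sigma_i(t)+\delta^2\,\mathbf 1\{\delta\ge\delta_*(A_i,a^{*i})\}\Big).$$
Each term in the bracket is at most $16B/\nu$. The right-hand side is thus at most $0.48B\lambda\le\lambda^2/4$, which is the first condition in (3).

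Summing over $i$ and using $\Sigma_i(t)\preceq\sigma_t^2I$ (Appendix A) gives the second condition with $\omega=N_\delta\delta^2$. Proposition 3 now yields (4).

Since $\delta\to0$ as $T\to\infty$, Lemma 1(a) shows that $N_\delta=0$ for large $T$. Finally, if $\beta=2$, then $H\ge\nu$, and so $N_\delta\delta^2\le\Delta^2\le r^2$. ∎

### 4.2 Optimality for Action Sets of Every Shape

Fix $\mathbf A,\nu,\beta,H,B$. Let $\mathcal G$ be the class of games, together with their feedback laws, that satisfy Assumptions 1–4.

A *procedure with horizon $T$* chooses at most $mT$ joint actions in $\mathbf A$ and outputs an estimate $\hat a_T$. It may be adaptive and randomized, and it sees the observations of all players.

The lower bounds use *binary feedback*, in which the $Y_i\in\{-B,B\}$ are conditionally independent with means $J_i(a)$. They also use the following condition, which by (1) is necessary up to a constant for $\mathcal G$ to be nonempty.

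**Assumption 5.** $\nu(\operatorname{diam}A_i)^2\le B/4$ for all $i$.

The next proposition adapts the radial cutoff construction of [16, 21] to games and to corners.

**Proposition 4.** Let $\beta>2$ and $z\in\mathbf A$. Let $W=\operatorname{diag}(W_1,\dots,W_N)\succeq0$ be nonzero, with $\|W(x-z)\|\le\|x-z\|$ on $\mathbf A$. For a suitable $c_\beta$, define $s,\eta>0$ by
$$\nu\eta=c_\beta Hs^{\beta-1},\qquad \nu\eta s\sqrt{mT}=B\operatorname{tr}W/10. \tag{6}$$
There are a finite set $\Theta\subset\mathbb R^n$ of vectors of norm $\eta$ and smooth costs $(\psi_i^\theta)_{i\in[N]}$, $\theta\in\Theta$, with pseudo-gradients $P^\theta$, such that the following holds.

(a) Each $\psi^\theta_i$ vanishes outside $\mathbb B(z,s)$ and satisfies $|\psi_i^\theta|\le2\nu\eta s$ and $\|\nabla\psi_i^\theta\|\le C\nu\eta$. On $\mathbb B(z,s/2)$ we have $P^\theta=-2\nu\theta$.

(b) We have $\|D^jP^\theta\|\le C_\beta Hs^{\beta-1-j}$ for $j\le m$. The derivative $D^{m-1}P^\theta$ is $(\beta-m)$-Hölder with constant $H/2$.

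(c) Let $c\in\mathbb R^n$, and let $J_i^0$ be costs with $|J_i^0+\psi_i^\theta|\le B/2$ on $\mathbf A$ for all $i$ and $\theta$. For every procedure with horizon $T$ there is $\theta\in\Theta$ such that, under binary feedback from the costs $J^0_i+\psi^\theta_i$,
$$\mathrm E\min\{\|\hat a_T-c-\theta\|^2,\eta^2\}\ge\eta^2/4 .$$

See Appendix G. By (6), $\eta^2$ equals $\varepsilon_T(\operatorname{tr}W)$ times a constant depending only on $\beta$. As $T\to\infty$, we have $s\to0$ and $\eta/s\to0$.

**Theorem 2.** Let $\beta>2$, and let the convex bodies $A_i$ satisfy Assumption 5. For every sequence of procedures, one for each horizon, there is a single game in $\mathcal G$ such that
$$\limsup_{T\to\infty}\frac{\mathrm E\|\hat a_T-a^*\|^2}{\varepsilon_T(Nd)}\ge c_\beta .$$

*Proof.* Take $z_0$ in the interior of $\mathbf A$. Let $\Gamma_0$ be the game with costs $\nu\|x^i-z_0^i\|^2\le B/4$.

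Given $\Gamma_{k-1}$ and $z_{k-1}$, apply Proposition 4 with $W=I$, $z=c=z_{k-1}$, the costs of $\Gamma_{k-1}$, and a large horizon $T_k$. This produces $s_k,\eta_k,\theta_k,\psi^k$ and $P^k$. Let $\Gamma_k$ be $\Gamma_{k-1}$ with $\psi^k$ added to the costs, and let $z_k=z_{k-1}+\theta_k$.

Let the horizons grow so fast that $s_k\le2^{-k}$ and the following conditions hold for every $k$:

- The ball $\mathbb B(z_0,s_1)$ lies in $\mathbf A$, and $\mathbb B(z_k,s_{k+1})$ lies in the interior of $\mathbb B(z_{k-1},s_k/2)$.
- We have $\|DP^k\|\le\nu$ and $\sum_j2\nu\eta_js_j\le B/4$.
- We have $\sum_{j>k}\eta_j\le\eta_k/100$ and $mT_kN\sum_{j>k}\nu\eta_js_j\le B/100$.

By (a) and (b), the costs converge in $C^1$ and the pseudo-gradients converge in $C^{m-1}$. The limit game $\Gamma_\infty$ has costs bounded by $B/2$ and pseudo-gradient
$$M(x)=2\nu(x-z_0)+\sum_kP^k(x).$$

The derivatives of the $P^k$ of positive order are supported in pairwise disjoint shells. Hence $M$ is $\nu$-strongly monotone. Since $m-1\ge1$, at most two of the $P^k$ contribute to any difference $D^{m-1}M(x)-D^{m-1}M(y)$. Thus $D^{m-1}M$ is $(\beta-m)$-Hölder with constant $H$, which implies Assumption 3. So $\Gamma_\infty$ with binary feedback belongs to $\mathcal G$.

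The point $a^*=\lim z_k=z_0+\sum_k\theta_k$ lies in every ball $\mathbb B(z_{k-1},s_k/2)$. Therefore $M(a^*)=0$, and $a^*$ is the equilibrium. It satisfies $\|a^*-z_k\|\le\eta_k/100$.

Coupling the binary observations shows that the laws of $\hat a_{T_k}$ in $\Gamma_k$ and $\Gamma_\infty$ are within $1/100$ in total variation. The function $\min\{\|\cdot\|^2,\eta_k^2\}$ is bounded by $\eta_k^2$ and is $2\eta_k$-Lipschitz. Hence (c) gives, in $\Gamma_\infty$,
$$\mathrm E\|\hat a_{T_k}-a^*\|^2\ge\Big(\frac14-\frac3{100}\Big)\eta_k^2\ge c_\beta\,\varepsilon_{T_k}(Nd)$$
for every $k$. ∎

### 4.3 The Worst-case Rate

We now let the game depend on the horizon. Define
$$\mathcal R_T=\inf_{\text{procedures}}\ \sup_{\mathcal G}\ \mathrm E\|\hat a_T-a^*\|^2 .$$

**Theorem 3.** Let $\beta>2$, and let the convex bodies $A_i$ satisfy Assumption 5. There is $T_0=T_0(\mathbf A,\nu,\beta,H,B)$ such that, for $T\ge T_0$,
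$$c_\beta\,\varepsilon_T\Big(\sum_i\kappa_-(A_i)\Big)\le\mathcal R_T\le C_\beta\,\varepsilon_T\Big(\sum_i\kappa_+(A_i)\Big).$$
Algorithm 1 with $\gamma_i=20\kappa_+(A_i)$ attains the upper bound.

*Proof.* For the upper bound, take $T$ so large that $\lambda\ge nB$ and $\delta_i\le\delta_0(A_i)$ for all $i$. Lemma 2, Lemma 1(c) and (2) give
$$\|g^i(t)\|^2_{\Sigma_i(t)}\le\frac{B_1^2\gamma_i^2}{100\,\delta_i^2}\|\Sigma_i(t)\|=\frac{\nu\lambda n}{100}\cdot\frac{\gamma_i}{\gamma}\,\|\Sigma_i(t)\| .$$
Since $\|\Sigma_i(t)\|\le\min\{16B/\nu,\sigma_t^2\}$, both conditions in (3) hold with $\omega=0$. Proposition 3 gives the bound.

For the lower bound, choose $z^i$ and $W_i$ as in Definition 2 with $\operatorname{tr}W_i\ge\kappa_-(A_i)/2$, and apply Proposition 4. Fix a ball $\mathbb B(x_0,r_0)\subset\mathbf A$, and set
$$\alpha=\frac{s}{4\operatorname{diam}\mathbf A},\qquad c=z+\alpha(x_0-z),\qquad J_i^0(x)=\nu\|x^i-c^i\|^2 .$$
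For large $T$ we have $\mathbb B(c,\alpha r_0)\subset\mathbf A$ and $\|c-z\|\le s/4$. Since $\eta/s\to0$, every point $c+\theta$ then lies in $\mathbf A\cap\mathbb B(z,s/2)$.

By (a) and (b), for large $T$ the costs $J^0_i+\psi_i^\theta$ are bounded by $B/2$ and define a game in $\mathcal G$. Its equilibrium is $c+\theta$. Part (c) gives $\mathcal R_T\ge\eta^2/4$. ∎

### 4.4 Discussion

By Lemma 1(b), the two bounds in Theorem 3 differ by a factor of at most $C_\beta d^{(\beta-1)/\beta}$, whatever the number of players and the shape of their sets. For boxes and smooth bodies both are of order $\varepsilon_T(Nd)$. For the rounded cones of Lemma 1(d), with $d\ge2$ and aperture $s$, both are of order $\varepsilon_T(Nd/s)$.

Letting the aperture tend to zero shows that, for $\beta>2$, no procedure can satisfy (5) without a threshold. The games used in this lower bound have their equilibrium in the interior, at a distance from the corner comparable to the exploration radius. There the narrow set restricts exploration but leaves the equilibrium free to move in every direction. At the corner itself, both are restricted in the same proportion, as Proposition 2 expresses.

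The results have the following limits.

- As in [20], the rate concerns the states. The played actions lie within $\Delta=O(T^{-1/(2\beta)})$ of the current states.
- The upper bounds cover exact payoffs, but the lower bounds need noise. Faster rates are possible with exact payoffs [13].
- The algorithm uses a common clock, the horizon and the problem constants. We make no claim about the computational cost of step 2, and the universal constants are not optimized.
- For $\beta=2$ we do not claim that the dependence on $H/\nu$ is optimal.

## 5 Conclusion

For strongly monotone games of smoothness order $\beta>2$ with bounded noisy payoffs, the best rate that can be guaranteed eventually for every game is $(N^2d^2/T)^{(\beta-1)/\beta}$. This holds for all convex action sets that satisfy Assumption 5. In particular, it is $(N^2d^2/T)^{2/3}$ when the pseudo-gradient has a Lipschitz Jacobian. Guarantees that are uniform over games must also pay for the sharpest corners. It remains open to close the gap between the two corner indices for general bodies, and to attain these rates with a polynomial-time algorithm.

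## A Auxiliary Results

We write $\operatorname{Ent}(p)=-\int p\log p$.

**(A1)** A real log-concave variable $\zeta$ with mean $0$ and variance $1$ satisfies $\Pr(|\zeta|>s)\le e^{1-s}$ [17, Lemma 5.7]. Hence $\mathrm E|\zeta|^k\le e\,k!$. It follows that $\mathrm E\zeta^4\le81$, and that $\log\mathrm Ee^{s\zeta}\le6s^2$ for $|s|\le1/2$.

**(A2)** Let $p$ be $\mathcal N(y,\sigma^2I)$ conditioned on a convex body, with mean $\mu$. Its covariance is at most $\sigma^2I$ by the Brascamp–Lieb inequality. Exponential tilts of $p$ have the same form, so $\log\mathrm E_pe^{\langle v,X-\mu\rangle}\le\sigma^2\|v\|^2/2$. The variational formula for relative entropy then gives, for every density $q$,
$$\|\mathrm E_qX-\mu\|^2\le2\sigma^2\,\mathrm{KL}(q\|p).$$

**(A3)** Let $\phi$ be continuous and convex on $\mathbf A$, and let $q_\tau\propto e^{-\phi/\tau}$ on $\mathbf A$. For $\tau'\ge\tau>0$ and every density $p$ on $\mathbf A$,
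$$q_{\tau'}\ge(\tau/\tau')^nq_\tau,\qquad \mathrm E_{q_\tau}\phi\le\min\phi+n\tau, \tag{7}$$
$$\tau'\big(\operatorname{Ent}(p)-\operatorname{Ent}(q_\tau)\big)\le\mathrm E_p\phi-\min\phi+n\tau'\log(\tau'/\tau). \tag{8}$$

To see this, assume $\min\phi=0$ and put $Z(\tau)=\int_{\mathbf A}e^{-\phi/\tau}$. The homothety of ratio $\tau/\tau'$ about a minimizer gives $Z(\tau')\le(\tau'/\tau)^nZ(\tau)$. This implies the first part of (7), and differentiating at $\tau'=\tau$ gives the second. For (8), use also $\operatorname{Ent}(p)-\mathrm E_p\phi/\tau'\le\log Z(\tau')$ and $\log Z(\tau)\le\operatorname{Ent}(q_\tau)$.

## B Proof of Lemma 1

As $\delta\downarrow0$, the convex bodies $D_{z,\delta}=\delta^{-1}(A-z)\cap\mathbb B(0,1)$ increase, and the closure of their union is $D_z$. Hence every compact subset of the interior of $D_z$ lies in the interior of $D_{z,\delta}$ for small $\delta$.

(a) Apply this observation to $(x_0+D_z)/2$, where $x_0$ is an interior point of $D_z$. This shows $\delta_*(A,z)>0$. A homothety about $z$ passes the inclusion from any value of $\delta$ to all smaller values.

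(b) The choice $W=I$ gives $\kappa_-\ge d$. If $(W,z)$ is admissible in Definition 2, then $\|Wx\|\le1$ on $D_z$. So every admissible density on $D_z$ satisfies
$$\operatorname{tr}W=-\int\langle Wx,\nabla\rho\rangle\le\int\|\nabla\rho\|,$$
and $\kappa_-\le\kappa_+$. Next, $D_z\supset(A-z)/\operatorname{diam}A$. If $A$ contains a ball of radius $r_0$, this gives
$$\kappa_+\le d\operatorname{diam}A/r_0<\infty. \tag{9}$$

For the remaining inequality, fix $z$. Choose a law on $D_z$ whose second moment matrix $S$ minimizes $\operatorname{tr}S^{-1}$. Perturbing the law towards a point mass shows that $x^\top S^{-2}x\le\operatorname{tr}S^{-1}$ on $D_z$. Thus $W=S^{-1}/\sqrt{\operatorname{tr}S^{-1}}$ is admissible, and $\operatorname{tr}S^{-1}\le\kappa_-^2$.

We now use the volume sampling argument, cf. [8]. Let the columns of $X$ be $k=2d$ independent samples from this law, and put $G=XX^\top$. By the Cauchy–Binet formula,
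$$\mathrm E\det G=\frac{k!}{(k-d)!}\det S,\qquad \mathrm E\operatorname{tr}\operatorname{adj}G=\frac{k!}{(k-d+1)!}\operatorname{tr}\operatorname{adj}S .$$
Hence some realization has $\det G>0$ and $\operatorname{tr}G^{-1}\le\kappa_-^2/(d+1)$. Fix it.

Let $U\in\mathbb R^k$ have independent coordinates with a fixed density $f^2$, where $f\in C_c^\infty(0,1)$. Let $V$ be the logarithmic gradient of the density of $U$, evaluated at $U$. Then $\mathrm EVV^\top=CI$.

Since $0\in D_z$, the vector $Z=XU/k$ has a smooth density $\rho$ with compact support in the interior of $D_z$. Integration by parts gives $\nabla\log\rho(Z)=\mathrm E[kG^{-1}XV\mid Z]$. Therefore
$$\Big(\int\|\nabla\rho\|\Big)^2\le Ck^2\operatorname{tr}G^{-1}\le Cd\,\kappa_-^2 .$$

(c) For each $z$, choose an admissible density on $D_z$ with $\int\|\nabla\rho\|\le2\kappa_+$. Its support lies in the interior of $D_{z,\delta_z}$ for some $\delta_z>0$. After scaling and translation, it is admissible for $A\cap\mathbb B(x,\delta_z)$ for all $x\in A$ near $z$. A homothety about $x$ gives the claim for these $x$ and all $\delta\le\delta_z$. Compactness of $A$ finishes the proof.

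(d) For a body with $C^1$ boundary, $D_z$ contains a ball of radius $1/2$. For a box, $D_z$ contains a cube of side $d^{-1/2}$, on which a product density has $\int\|\nabla\rho\|^2/\rho\le Cd^2$. For the cone, the upper bound follows from (9). For the lower bound, take $z=0$ and let $W$ be $1/s$ times the orthogonal projection onto $e_1^\perp$. ∎

## C Proof of Lemma 2

We omit the index $t$. The definition of $\pi^i$ gives $\|\nabla\rho^i\|_{\Sigma_i}/\pi^i\le4h_i$ and $w_i:=\rho^i(\xi^i)/\pi^i(\xi^i)\le2$. Since $\sum_j|c_j|\le2^m$, the bound on $\|g^i\|_{\Sigma_i}$ follows.

Integration by parts in $\xi^i$ gives
$$\mathrm E_t\,g^i=\mathrm E_t\Big[w_i\sum_{j=1}^mc_jM_i\Big(\mu+\frac jm(\xi-\mu)\Big)\Big].$$
Every polynomial $Q$ of degree less than $m$ satisfies $\sum_jc_jQ(j/m)=Q(0)$. As $\|\xi-\mu\|\le\Delta$, Assumption 3 yields
$$\sum_jc_jM\Big(\mu+\frac jm(\xi-\mu)\Big)=M(\mu)+R(\xi),\qquad\|R(\xi)\|\le2^mH\Delta^{\beta-1}=2^m\nu r .$$
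We have $\mathrm E_tw_i=1$ and $\mathrm E_tw_i^2\le2$. By the Cauchy–Schwarz inequality,
$$\sum_i\|\mathrm E_tg^i-M_i(\mu)\|^2\le2\sum_i\mathrm E_t\|R_i(\xi)\|^2\le2\cdot4^m\nu^2r^2 .\qquad∎$$

## D Proof of Proposition 1

The notation in this appendix is local. After an affine change of variables, the law has mean $0$ and covariance $I$. The vectors $G,G_1,G_2,\dots$ are independent standard Gaussians.

We use Eldan's stochastic localization of this law; see [4, Section 2]. At time $t$ it is a $t$-uniformly log-concave law on $K$. Its mean $b_t\in K$ and covariance $Q_t\preceq I/t$ satisfy $b_0=0$, $Q_0=I$ and
$$db_t=Q_t\,dW_t,\qquad dQ_t=\sum_kU_k\,dW_{t,k}-Q_t^2\,dt .$$
Here $W$ is a Brownian motion, and the entries $U_{ijk}$ of $U_k$ are the centered third moments at time $t$. All coefficients are bounded because $K$ is compact.

Work in an eigenbasis of $Q_t$, with eigenvalues $\alpha_i$. For every $k$ and $u>0$,
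$$\sum_{i,j:\ \alpha_i,\alpha_j\le u}U_{ijk}^2\le4t^{-1/2}u^{3/2}\alpha_k. \tag{10}$$
This estimate is from [11, 15], and we recall its proof. Let $X$ have the centered law at time $t$, and let $Y$ be its projection onto the eigenvectors with $\alpha_i\le u$. By [14], a $t$-uniformly log-concave law with covariance at most $uI$ has Poincaré constant at most $\sqrt{u/t}$. So $F=\mathrm E[X_kYY^\top]$ satisfies
$$\|F\|_{HS}^4=\big(\mathrm E[X_k\langle FY,Y\rangle]\big)^2\le\alpha_k\operatorname{Var}\langle FY,Y\rangle\le4\alpha_ku\sqrt{u/t}\,\|F\|_{HS}^2,$$
which is (10).

**Step 1: few eigenvalues become small.** Define $f$ by $f(1)=f'(1)=0$ and $f''(\alpha)=\min\{|\alpha-1|^{398},1\}$. Then $f''\le Cf^{199/200}$, and $f(\alpha)\ge\alpha^2/8$ for $\alpha\ge4$. Itô's formula gives
$$\frac d{dt}\mathrm E\operatorname{tr}f(Q_t)=\frac12\mathrm E\sum_{i,j,k}U_{ijk}^2\frac{f'(\alpha_i)-f'(\alpha_j)}{\alpha_i-\alpha_j}-\mathrm E\sum_k\alpha_k^2f'(\alpha_k).$$
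The quotient is read as $f''(\alpha_i)$ when $\alpha_i=\alpha_j$. It is at most $\max\{f''(\alpha_i),f''(\alpha_j)\}$.

Charge each triple to an index at which $|\alpha-1|$ is largest. If this index is $k$, the other two eigenvalues are at most $\max\{2,\alpha_k\}$. By the symmetry of $U$ and (10), the first term is at most
$$6t^{-1/2}\,\mathrm E\sum_kf''(\alpha_k)\max\{2,\alpha_k\}^{5/2}.$$
An eigenvalue $\alpha_k\le4$ contributes at most $Ct^{-1/2}f''(\alpha_k)$. An eigenvalue $\alpha_k>4$ contributes at most $6\alpha_k^2/t\le48f(\alpha_k)/t$, because $\alpha_k\le1/t$. Also, $-\alpha^2f'(\alpha)\le f''(\alpha)$ for $\alpha\ge0$.

Put $y(t)=\mathrm E\operatorname{tr}f(Q_t)/d$. By Jensen's inequality, for $t\le1$,
$$y'\le Ct^{-1/2}y^{199/200}+48y/t .$$
Since $48/200<1/4$, we get $(t^{-1/4}y^{1/200})'\le Ct^{-3/4}$ wherever $y>0$.

The Burkholder–Davis–Gundy inequality gives $y(t)=O(t^{200})$ as $t\to0$, with a constant depending on $K$. Hence $t^{-1/4}y^{1/200}\to0$. Integrating yields $y(t)\le Ct^{100}$ with a universal constant. In particular,
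$$\mathrm E\sum_k(1/2-\alpha_k)_+^2\le Cd\,t^{100},\qquad t\le1. \tag{11}$$

**Step 2: small Gaussians are close to $K$.** Let $\tilde b_t=\int_0^t\max\{Q_s,1/2\}\,dW_s$, with the maximum taken on eigenvalues. By (11), $\mathrm E\|\tilde b_t-b_t\|^2\le Cd\,t^{101}$.

For a bounded continuous adapted integrand that is at least $I/2$, [4, Proposition 3.2] states that $\mathrm E\Phi(W_t/2)\le\mathrm E\Phi(\tilde b_t)$ for all convex $\Phi$ of polynomial growth. Taking $\Phi=\operatorname{dist}(\cdot,K)^2$ gives
$$\mathrm E\operatorname{dist}(\epsilon G,K)^2\le Cd\,\epsilon^{200},\qquad \epsilon\le1/2. \tag{12}$$

**Step 3: summing over scales.** Put $\epsilon_k=4^{-k}$, $Z_0=0$ and
$$Z_k=Z_{k-1}+\operatorname{Proj}_{2^{-k}K}(\epsilon_kG_k).$$
Then $Z_k\in K$. Let $X_k=Z_{k-1}+\epsilon_kG_k$. By (12), $\mathrm E\|X_k-Z_k\|^2\le Cd\,\epsilon_k^{100}$.

Write $\mathcal I=\int\|\nabla\rho\|^2/\rho$ for Fisher information. We use three standard facts:

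- The quantity $\mathcal I(X+\sqrt sG)$ is nonincreasing in $s$ and is at most $d/s$.
- It equals $2\frac d{ds}\operatorname{Ent}(X+\sqrt sG)$ (de Bruijn's identity).
- We have $\operatorname{Ent}(X')-\operatorname{Ent}(X)\le(\mathcal I(X)\,\mathrm E\|X-X'\|^2)^{1/2}$ (the HWI inequality [18] for Lebesgue measure).

Let $v=\epsilon_{k+1}^2/2$. For $s\in\{v,2v\}$, the entropies of $X_k+\sqrt sG$ and $Z_k+\sqrt sG$ differ by at most $Cd\,\epsilon_k^{49}$. Since $X_{k+1}$ has the law of $Z_k+\sqrt{2v}\,G$,
$$\frac v2\,\mathcal I(X_{k+1})\le\operatorname{Ent}(Z_k+\sqrt{2v}\,G)-\operatorname{Ent}(Z_k+\sqrt v\,G)\le\frac v2\,\mathcal I(X_k)+Cd\,\epsilon_k^{49}.$$
Thus $\mathcal I(X_{k+1})\le\mathcal I(X_k)+Cd\,\epsilon_k^{47}$. As $\mathcal I(X_1)=16d$, the smooth densities $\rho_k$ of $X_k$ satisfy $\int\|\nabla\rho_k\|\le\mathcal I(X_k)^{1/2}\le C\sqrt d$.

Finally, take a smooth cutoff $0\le\chi\le1$ that equals $1$ near $K$ and is supported in the interior of $2K$. Then $\int\chi\rho_k\to1$ and $\int\|\nabla\chi\|\rho_k\to0$. Normalizing $\chi\rho_k$ gives $h_I(K)=2h_I(2K)\le C\sqrt d$. ∎

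## E Proof of Proposition 2

Let $R=100\sqrt{\operatorname{tr}\Sigma}$ and $K=A\cap\mathbb B(\mu,R)$. The law gives mass at most $10^{-4}$ to the complement of $K$. By (A1) and the Cauchy–Schwarz inequality, every standardized linear functional $\zeta$ satisfies $\mathrm E\zeta^2\mathbf 1_{K^c}\le0.09$ and $|\mathrm E\zeta\mathbf 1_K|\le0.01$.

The law conditioned on $K$ is therefore log-concave with covariance at least $\Sigma/2$. Proposition 1 gives $h_\Sigma(K)\le C\sqrt d$. By a homothety about $\mu$,
$$h_\Sigma(A\cap\mathbb B(\mu,\delta))\le C\sqrt d\,\max\{1,R/\delta\}.$$
Put $S=\|\mu-z\|+R$. The last bound proves the claim if $\delta\ge\delta_*(A,z)$ or $S\ge\delta/2$.

In the remaining case, $\mathbb B(z,\delta/2)\subset\mathbb B(\mu,\delta)$ and $K-z\subset SD_z$. By Lemma 1(a), the set $A\cap\mathbb B(\mu,\delta)$ contains a translate of $(\delta/4)D_z$, and hence a translate of $\frac{\delta}{4S}K$. Its Cheeger constant is thus at most $C\sqrt d\,S/\delta$. ∎

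## F Proof of Proposition 3

**Step 1: a regularized equilibrium.** Let $\tau=\lambda/(T+1)$. For $u\in\mathbf A$, put
$$\phi_u(x)=\langle M(u),x-u\rangle+\frac\nu4\|x-u\|^2 .$$
The mean of the density proportional to $e^{-\phi_u/\tau}$ on $\mathbf A$ depends continuously on $u$. By Brouwer's theorem, it equals $u$ for some $u$. Fix this deterministic point, write $\phi=\phi_u$, and call the density $q$.

Let $v=\mathrm E_q\|X-u\|^2$, so that $\mathrm E_q\phi=\nu v/4$. Strong monotonicity and the equilibrium condition give $\phi(a^*)\le-\frac{3\nu}4\|u-a^*\|^2$. By (7),
$$v+3\|u-a^*\|^2\le\frac{4n\tau}\nu\le4r^2,\qquad-\min\phi\le n\tau. \tag{13}$$

**Step 2: the potential.** Define
$$\ell_t(x)=\langle g(t),x-\mu(t)\rangle+\frac\nu2\|x-\mu(t)\|^2,$$
$$L_1(x)=\frac\nu2\|x-y(1)\|^2,\qquad L_{t+1}=L_t+(t+1)\ell_t .$$
By induction, $L_t(x)=\frac{\nu t(t+1)}4\|x-y(t)\|^2$ up to an additive constant. Put $\lambda_0=0$ and $\lambda_t=(t+1)\lambda$ for $t\ge1$. Then $p_t=\prod_ip_t^i$ is proportional to $e^{-L_t/\lambda_t}$ on $\mathbf A$.

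For $s\ge0$, let
$$\Psi(L,s)=\sup_p\big\{\mathrm E_qL-\mathrm E_pL+s(\operatorname{Ent}(p)-\operatorname{Ent}(q))\big\},$$
where $p$ ranges over densities of finite entropy on $\mathbf A$. For $s>0$, the supremum is attained at $p\propto e^{-L/s}$ and equals $s\,\mathrm{KL}(q\|p)$.

Set $\Psi_t=\Psi(L_{t+1},\lambda_t)$. By (1), $\Psi_0\le8NB\le8n\lambda$. Inserting $p_t$ in the supremum that defines $\Psi_{t-1}$ gives
$$\Psi(L_t,\lambda_t)\le\Psi_{t-1}+(\lambda_t-\lambda_{t-1})\big(\operatorname{Ent}(p_t)-\operatorname{Ent}(q)\big).$$
Apply (8) with $\tau'=(\lambda_t-\lambda_{t-1})/(t+1)$, which lies between $\tau$ and $2\lambda/(t+1)$. Together with (13), this gives
$$\Psi(L_t,\lambda_t)\le\Psi_{t-1}+(t+1)\mathrm E_{p_t}\phi+2n\lambda\Big(1+\log\frac{2(T+1)}{t+1}\Big). \tag{14}$$

**Step 3: one iteration.** We have the identity
$$\Psi_t-\Psi(L_t,\lambda_t)=(t+1)\big(\mathrm E_q\ell_t+\lambda\log\mathrm E_{p_t}e^{-\ell_t/\lambda}\big).$$
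Drop the nonnegative quadratic part of $\ell_t$ in the exponent. By the first condition in (3), we may apply (A1) to each player. The second condition and (13) then yield
$$\lambda\log\mathrm E_{p_t}e^{-\ell_t/\lambda}\le\frac6\lambda\sum_i\|g^i(t)\|^2_{\Sigma_i(t)}\le\frac\nu8\|\mu(t)-u\|^2+C\nu(r^2+n\sigma_t^2+\omega).$$

Next,
$$\mathrm E_q\ell_t=\langle g(t),u-\mu(t)\rangle+\frac\nu2\big(\|\mu(t)-u\|^2+v\big).$$
By Lemma 2, Young's inequality and strong monotonicity,
$$\mathrm E_t\langle g(t),u-\mu(t)\rangle\le-\langle M(u),\mu(t)-u\rangle-\frac{7\nu}8\|\mu(t)-u\|^2+C_\beta\nu r^2 .$$
The coefficients of $\|\mu(t)-u\|^2$ in the last three displays add up to $-\nu/4$. Moreover, by (A2),
$$\mathrm E_{p_t}\phi\le\langle M(u),\mu(t)-u\rangle+\frac\nu4\big(\|\mu(t)-u\|^2+n\sigma_t^2\big).$$
Therefore
$$\mathrm E_t\Psi_t\le\Psi(L_t,\lambda_t)-(t+1)\mathrm E_{p_t}\phi+C_\beta\nu(t+1)(r^2+n\sigma_t^2+\omega). \tag{15}$$

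**Step 4: summation.** The terms containing $\phi$ cancel between (14) and (15). Recall that $n\lambda=\nu Tr^2$ and $n\sigma_t^2=2Tr^2/t$. Also, $\sum_{t\le T}\log\frac{2(T+1)}{t+1}\le CT$. Summing over $t$ gives
$$\mathrm E\Psi_T\le C_\beta\nu T^2(r^2+\omega).$$
By the first part of (7), $\mathrm{KL}(q\|p_{T+1})\le\Psi_T/\lambda_T+n\log2$. Hence (A2) gives
$$\mathrm E\|\mu(T+1)-u\|^2\le\frac{4\lambda}{\nu(T+1)}\Big(\frac{\mathrm E\Psi_T}{(T+1)\lambda}+n\Big)\le C_\beta(r^2+\omega).$$
The bound on $\|u-a^*\|$ in (13) completes the proof. ∎

## G Proof of Proposition 4

Choose an orthonormal eigenbasis $e_1,\dots,e_n$ of $W$ such that each vector lies in the block of one player. Let $w_l$ be the eigenvalues, and put $w=\operatorname{tr}W$ and $b_l=\eta\sqrt{w_l/w}$. Let $\Theta$ consist of the vectors $\theta=\sum_l\epsilon_lb_le_l$ with $\epsilon\in\{-1,1\}^n$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Define
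$$\psi_i^\theta(x)=-2\nu\langle\theta^i,x^i-z^i\rangle\,\chi\big(\|x-z\|^2/s^2\big).$$
Part (a) is immediate.

For (b), put $v=(x-z)/s$. Then
$$P^\theta(x)=-2\nu\big[\chi(\|v\|^2)\,\theta+2\chi'(\|v\|^2)\,Q(v,v)\big],\qquad Q(v,v')=\big(\langle\theta^i,v^i\rangle v'^i\big)_{i\in[N]} .$$
The bilinear map $Q$ has norm at most $\eta$. Hence $\|D^jP^\theta\|\le C_\beta\nu\eta s^{-j}$ in operator norm for $j\le m$, with no dependence on $N$ or $d$. Interpolating between $j=m-1$ and $j=m$ bounds the Hölder constant of $D^{m-1}P^\theta$ by $C_\beta\nu\eta s^{1-\beta}$. This is at most $H/2$ if $c_\beta$ in (6) is small enough.

For (c), note that two laws on $\{-B,B\}$ with means $J,J'\in[-B/2,B/2]$ have relative entropy at most $\frac43(J-J')^2/B^2$. Flipping $\epsilon_l$ changes the cost of one player only. The change is at most $4\nu b_l|\langle e_l,x-z\rangle|$, and it vanishes outside $\mathbb B(z,s)$.

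Let $\mathrm{KL}_l(\epsilon)$ and $\mathrm{TV}_l(\epsilon)$ be the relative entropy and the total variation distance between the laws of the whole interaction before and after the flip. Let $a_k$ be the joint action in round $k$. The chain rule and (6) give
$$\sum_lb_l^2\,\mathrm{KL}_l(\epsilon)\le\frac{22\nu^2\eta^4}{w^2B^2}\,\mathrm E_\epsilon\sum_{k}\|W(a_k-z)\|^2\,\mathbf 1\{\|a_k-z\|\le s\}\le\frac{22\nu^2\eta^4s^2mT}{w^2B^2}\le\frac{\eta^2}2 .$$
The second inequality uses the feasibility of the actions $a_k$. By the inequalities of Pinsker and Cauchy–Schwarz, $\sum_lb_l^2\,\mathrm{TV}_l(\epsilon)\le\eta^2/2$.

Let $\hat\epsilon_l$ be the sign of $\langle e_l,\hat a_T-c\rangle$, with ties broken arbitrarily. Then
$$\min\{\|\hat a_T-c-\theta\|^2,\eta^2\}\ge\sum_lb_l^2\,\mathbf 1\{\hat\epsilon_l\ne\epsilon_l\}.$$
As in Assouad's lemma, pair each $\epsilon$ with its flip in coordinate $l$. The expectation of the right-hand side, averaged over $\epsilon$, is then at least the average of $\frac12\sum_lb_l^2(1-\mathrm{TV}_l(\epsilon))$, which is at least $\eta^2/4$. Hence some $\theta\in\Theta$ satisfies (c). ∎
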